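\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}_0}
\newcommand{\cvl}{\xrightarrow[n\to\infty]{\mathcal L}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A short proof of the asymptotic confidence interval for $R^2$
in multiple linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dedecker, Guedj and Taupin proved a model-free central limit theorem for the
empirical $R^2$, with a strongly consistent estimator of the limiting variance and
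a confidence interval. We give a short proof of these results, with the same
hypotheses, variance and estimator. It uses two algebraic identities, the law of
large numbers and the central limit theorem on the real line. The same identities
show that the interval remains valid without fourth moments of the explanatory
variables.
\end{abstract}

\section{Introduction}

Let $Y$ be a real response and $X=(X^{(1)},\ldots,X^{(p)})^t$ a vector of
explanatory variables, all in $\mathbb L^2$, with $\Var(Y)>0$. Write $\varepsilon$
for the difference between $Y$ and its best approximation in $\mathbb L^2$ by an
affine function of $X$. The quality of this approximation is measured by
$$
R^2=\frac{\Var(Y-\varepsilon)}{\Var(Y)}\,.
$$
Applied to the empirical distribution of $n$ independent copies $(Y_i,X_i)$ of
$(Y,X)$, the same definition gives the usual estimator $\widehat R^2$. This note
concerns the asymptotic normality of $\widehat R^2$, and the resulting confidence
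interval, when no model relates $Y$ to $X$.

For Gaussian data, the distribution of $\widehat R^2$ has been known since Fisher
\cite{F}; see also Lee \cite{L}. Beyond that case, Muirhead \cite{Muir} treats
elliptical distributions, and Ogasawara \cite{Og} derives an Edgeworth expansion
under eighth moments. Asymptotic normality alone follows from the delta method
applied to the empirical covariance matrix, provided all the variables have four
moments.

The theorem we reprove is due to Dedecker, Guedj and Taupin
\cite[Propositions 3.2 and 3.3, Corollary 3.1]{DGT}, who work in the setting of
White \cite{W}. Their central limit theorem only asks that certain products be
square integrable. They write $\widehat R^2$ as the scalar product of two vectors of
slopes, find the joint limit of these $2p$ slopes, and apply the delta method. The
limiting variance involves a $2p\times 2p$ matrix, whose estimator they study block
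by block. We replace this analysis by that of the single real variable
\begin{equation}\label{psi}
\psi=(1-R^2)\,(Y-\E(Y))^2-\varepsilon^2 .
\end{equation}

The idea behind \eqref{psi} is classical: estimating an optimal predictor has no
first-order effect on its measured performance. Steiger and Browne \cite{SB} use
this for multiple, partial and canonical correlations. The variable $\psi/\Var(Y)$
is the influence function of $R^2$ (see Croux and Dehon \cite{CD} for this point of
view), and its nonparametric analogue appears in Doksum and Samarov \cite{DS} and
in Williamson, Gilbert, Simon and Carone \cite{WGSC}. Our comparison of residuals
with errors is the textbook one for the residual variance
\cite[Chapter 2]{H}. What we add is the observation that the matrix formulas of
\cite{DGT} reduce exactly to $\psi$, and that the hypothesis of \cite{DGT} is enough
to run this elementary argument. We also weaken that hypothesis.

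Section \ref{Sec2} contains the notation and the basic facts on least squares. The
whole proof is in Section \ref{Sec3}. Section \ref{Sec4}, which the proof does not
use, deals with weaker moment conditions and with the individual $R^2$'s.

\section{Previously known results}\label{Sec2}

This section collects the least squares formulas, first for the distribution of
$(Y,X)$ and then for the sample. The following condition is in force throughout.

\begin{Assumption}\label{A1}
The variables $Y,X^{(1)},\ldots,X^{(p)}$ are square integrable,
$\sigma^2=\Var(Y)$ is positive, and the covariance matrix $\M$ of $X$ is invertible
(equivalently, $1,X^{(1)},\ldots,X^{(p)}$ are linearly independent in
$\mathbb L^2$).
\end{Assumption}

\subsection{Least squares coefficients}

Put $x=X-\E(X)$ and $y=Y-\E(Y)$. The slopes and errors in the regressions of $Y$ on
$X$ and of $X$ on $Y$ are
$$
\alpha=\M^{-1}\E(xy),\quad \varepsilon=y-\alpha^tx,
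\qquad\text{and}\qquad
\theta=\sigma^{-2}\,\E(xy),\quad e=x-\theta y .
$$
These definitions give $\E((\alpha^tx)^2)=\alpha^t\E(xy)$ and
\begin{equation}\label{ls}
\E(\varepsilon)=0,\qquad \E(x\varepsilon)=0,\qquad
R^2=\alpha^t\theta=1-\frac{\E(\varepsilon^2)}{\sigma^2}\,.
\end{equation}
In particular $\E(\psi)=0$.

\subsection{Empirical versions and their consistency}\label{emp}

For a function $f$ of $(Y,X)$, let $\En(f)=n^{-1}\sum_{i=1}^nf(Y_i,X_i)$. A hat
means that $\E$ is replaced by $\En$ throughout a definition. Thus
$\widehat x=X-\En(X)$, $\widehat y=Y-\En(Y)$,
$$
\widehat\varepsilon=\widehat y-\widehat\alpha^{\,t}\widehat x
\qquad\text{and}\qquad
\widehat\psi=(1-\widehat R^2)\,\widehat y^{\,2}-\widehat\varepsilon^{\,2}.
$$
By the strong law of large numbers, the empirical moments of order one and two
converge almost surely. So, almost surely, the empirical distribution satisfies
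Assumption \ref{A1}, and hence \eqref{ls}, for all large $n$. We only consider such
$n$; the values given to the estimators otherwise do not affect any limit. Being
continuous functions of these moments, $\widehat\sigma^2$, $\widehat\alpha$ and
$\widehat R^2$ converge almost surely to $\sigma^2$, $\alpha$ and $R^2$.

\section{Limit distribution and confidence interval for $R^2$}\label{Sec3}

We now prove the three statements of \cite{DGT}: asymptotic normality (Proposition
\ref{clt}), consistency of the variance estimator (Proposition \ref{estim}) and
validity of the interval (Corollary \ref{CI}). Let
$$
U=\begin{pmatrix}x\varepsilon\\ ye\end{pmatrix},\qquad
w=\begin{pmatrix}\theta\\ \alpha\end{pmatrix},\qquad
\B=\begin{pmatrix}\M^{-1}&0\\0&\sigma^{-2}\mathbf I_p\end{pmatrix}.
$$
In this notation, Assumption 3.1 of \cite{DGT} reads as follows.

\begin{Assumption}\label{A2}
The $2p$ coordinates of $U$ are square integrable.
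\end{Assumption}

The limiting variance in \cite{DGT} is
\begin{equation}\label{defV}
V=w^t\B\A\B w,\qquad\text{where }\A=\E(UU^t),
\end{equation}
and the estimator $\widehat V_n$ in \cite{DGT} is \eqref{defV} computed for the
empirical distribution. Our first identity removes the matrices from both.

\begin{Lemma}\label{scalar}
Under Assumptions \ref{A1} and \ref{A2}, $\psi$ is square integrable, and
\begin{equation}\label{Vpsi}
V=\frac{\E(\psi^2)}{\sigma^4}\,,\qquad
\widehat V_n=\frac{\En(\widehat\psi^{\,2})}{\widehat\sigma^4}\,.
\end{equation}
The second formula does not require Assumption \ref{A2}.
\end{Lemma}

\noindent{\bf Proof of Lemma \ref{scalar}.}
Since $\sigma^2\M^{-1}\theta=\alpha$, $\alpha^tx=y-\varepsilon$ and
$\alpha^t\theta=R^2$,
$$
\sigma^2\,w^t\B U=(\alpha^tx)\,\varepsilon+y\,(\alpha^te)
=(y-\varepsilon)\varepsilon+y\,(y-\varepsilon-R^2y)=\psi .
$$
Squaring and integrating gives the first formula. The second is the first one for
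the empirical distribution, all of whose moments are finite. \qed

\begin{Proposition}\label{clt}
Under Assumptions \ref{A1} and \ref{A2},
$$
\sqrt n\,\big(\widehat R^2-R^2\big)\cvl\mathcal N(0,V).
$$
\end{Proposition}

\begin{Remark}
The proof below differs from the other available arguments as follows.
\begin{itemize}
\item Compared with \cite{DGT}, it needs no limit distribution for the slopes and
no delta method. It uses only the consistency of $\widehat\alpha$.
\item The delta method for the empirical covariance matrix does not give the full
statement. For instance, Assumption \ref{A2} is preserved when one adds a regressor
independent of $(Y,X)$ with only two moments.
\item The general expansion of \cite[Theorem 1]{WGSC} requires checking a
differentiability condition, a rate of convergence and a Donsker condition. Here the
remainder is explicit, and Chebyshev's inequality controls it.
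\end{itemize}
\end{Remark}

\noindent{\bf Proof of Proposition \ref{clt}.}
Error and residual differ by an affine function of $x$:
$$
\varepsilon-\widehat\varepsilon=d_n^tz,\qquad\text{where}\quad
z=\begin{pmatrix}1\\x\end{pmatrix},\quad
d_n=\begin{pmatrix}\En(y)-\widehat\alpha^{\,t}\En(x)\\
\widehat\alpha-\alpha\end{pmatrix},
$$
and $d_n\to0$ almost surely. By \eqref{ls} for the sample,
$\En(z\widehat\varepsilon)=0$, so that
$$
\En(\varepsilon^2)-\En(\widehat\varepsilon^{\,2})
=d_n^t\,\En\big(z(\varepsilon+\widehat\varepsilon)\big)=d_n^t\,\En(z\varepsilon).
$$
As $\widehat\sigma^2(1-\widehat R^2)=\En(\widehat\varepsilon^{\,2})$ and
$\widehat\sigma^2=\En(y^2)-(\En(y))^2$, we obtain our second identity:
\begin{align}
\widehat\sigma^2\big(\widehat R^2-R^2\big)
&=(1-R^2)\,\widehat\sigma^2-\En(\widehat\varepsilon^{\,2})\nonumber\\
&=\En(\psi)+d_n^t\,\En(z\varepsilon)-(1-R^2)(\En(y))^2 .\label{key}
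\end{align}
The variables $z\varepsilon$ and $y$ are centered and square integrable, so
$\En(z\varepsilon)$ and $\En(y)$ are $O_{\mathbb P}(n^{-1/2})$ by Chebyshev's
inequality. The last two terms of \eqref{key} are therefore
$o_{\mathbb P}(n^{-1/2})$. By Lemma \ref{scalar}, the centered variable $\psi$ has
variance $\sigma^4V$. The central limit theorem for $\sqrt n\,\En(\psi)$ and
Slutsky's lemma complete the proof. \qed

\begin{Proposition}\label{estim}
Under Assumption \ref{A1}, if $Y,X^{(1)},\ldots,X^{(p)}$ have finite fourth moments,
then Assumption \ref{A2} holds and $\widehat V_n\to V$ almost surely.
\end{Proposition}

\noindent{\bf Proof of Proposition \ref{estim}.}
The coordinates of $U$ are polynomials of degree at most two in $(Y,X)$, whence
Assumption \ref{A2}. Next, $\psi^2/\sigma^4$ is a polynomial of degree at most four
in $(Y,X)$, whose coefficients are continuous functions of the moments of order one
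and two. Its expectation $V$ is thus a continuous function of the finitely many
moments of $(Y,X)$ of order at most four. The estimator $\widehat V_n$ is the same
function of the empirical moments, and these converge almost surely. \qed

\medskip

Propositions \ref{clt} and \ref{estim} and Slutsky's lemma give the interval.

\begin{Corollary}\label{CI}
Under the hypotheses of Proposition \ref{estim}, suppose that $V>0$. Let
$\delta\in(0,1)$, and let $c$ be the standard normal quantile of order $1-\delta/2$.
Then
\begin{equation}\label{cover}
\lim_{n\to\infty}\mathbb P\left(\widehat R^2-c\sqrt{\widehat V_n/n}\le R^2\le
\widehat R^2+c\sqrt{\widehat V_n/n}\right)=1-\delta .
\end{equation}
\end{Corollary}

\begin{Remark}
By \eqref{Vpsi}, $V=0$ if and only if $\varepsilon^2=(1-R^2)y^2$ almost surely, as
happens when $R^2\in\{0,1\}$. Since $\psi=-R^2y^2+2y\,\alpha^tx-(\alpha^tx)^2$, we
also recover the criterion of \cite[Lemma 3.2]{DGT}: $V>0$ whenever $R^2>0$ and the
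monomials of degree two in $(y,x)$ are linearly independent random variables.
\end{Remark}

\section{Related results}\label{Sec4}

In this section we draw two further consequences from \eqref{Vpsi} and \eqref{key}.

\subsection{Confidence interval under weaker moment conditions}

Corollary \ref{CI} asks for more moments than Proposition \ref{clt}. These extra
moments turn out to be unnecessary, and even Assumption \ref{A2} can be relaxed.
Let $|\cdot|$ be the Euclidean norm.

\begin{Assumption}\label{A3}
$\E(\psi^2)<\infty$ and $\E(|x\varepsilon|^{4/3})<\infty$.
\end{Assumption}

By Lemma \ref{scalar}, this follows from Assumption \ref{A2}. It also holds as soon
as $Y$ and $\varepsilon$ have finite fourth moments, because
$\E(|x\varepsilon|^{4/3})\le(\E|x|^2)^{2/3}(\E\,\varepsilon^4)^{1/3}$. The matrix
$\A$ may no longer exist, so we define $V$ by \eqref{Vpsi}. The estimator
$\widehat V_n$ is unchanged.

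\begin{Proposition}\label{weak}
Under Assumptions \ref{A1} and \ref{A3}, $\sqrt n(\widehat R^2-R^2)$ converges in
distribution to $\mathcal N(0,V)$, and $\widehat V_n\to V$ in probability (almost
surely if $\E(Y^4)<\infty$). In particular, \eqref{cover} holds if $V>0$.
\end{Proposition}

\begin{Remark}
The first assertion fails if $4/3$ is replaced by a smaller exponent. Let $p=1$, let
$Y$ be symmetric with $\mathbb P(Y^2>t)=t^{-4/3}$ for $t\ge1$, and let $X=sY$, where
$s$ is an independent symmetric sign. Then $\Var(X)=\Var(Y)=4$, $R^2=0$, $\psi=0$,
and $x\varepsilon=sY^2$ has all moments of order less than $4/3$. However,
$n^{-3/4}\sum_{i=1}^ns_iY_i^2$ converges in distribution to a non-degenerate stable
variable $S$ \cite[Section XVII.5]{Fe}, so $\sqrt n\,\widehat R^2$ converges in
distribution to $S^2/16$ instead of $0$.
\end{Remark}

\noindent{\bf Proof of Proposition \ref{weak}.}
We use the Marcinkiewicz--Zygmund strong law \cite[Section 5.2]{CT}: if $0<r<2$ and
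$\E(|\xi|^r)<\infty$, with $\E(\xi)=0$ in case $r\ge1$, then
$\En(\xi)=o(n^{1/r-1})$ almost surely.

With $r=4/3$, it shows that $\En(z\varepsilon)$ and $m_n=\En(y)$ are $o(n^{-1/4})$
almost surely. So is $d_n$, because $\En(zz^t)\,d_n=\En(z\varepsilon)$ and
$\En(zz^t)$ has an invertible limit. The last two terms of \eqref{key} are then
$o(n^{-1/2})$ almost surely, and the first assertion follows as before.

Let $\|f\|_n=(\En|f|^2)^{1/2}$. Taking $r=2/3$ for $\xi=|z\varepsilon|^2$, and
$r=1/2$ for $\xi=|z|^4$ and $\xi=y^4$, we get almost surely
$$
\|z\varepsilon\|_n=o(n^{1/4}),\qquad \big\||z|^2\big\|_n=o(n^{1/2}),\qquad
\|y^2\|_n=o(n^{1/2}).
$$
Now write
$$
\widehat\psi-\psi=(R^2-\widehat R^2)\,y^2+(1-\widehat R^2)(\widehat y^{\,2}-y^2)
-(\widehat\varepsilon^{\,2}-\varepsilon^2).
$$
Since $\widehat y=y-m_n$, $\widehat\varepsilon=\varepsilon-d_n^tz$ and
$0\le\widehat R^2\le1$,
\begin{multline*}
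\|\widehat\psi-\psi\|_n\le|\widehat R^2-R^2|\,\|y^2\|_n+2|m_n|\,\|y\|_n+m_n^2\\
+2|d_n|\,\|z\varepsilon\|_n+|d_n|^2\,\big\||z|^2\big\|_n .
\end{multline*}
The last four terms tend to $0$ almost surely. The first tends to $0$ in
probability, as $\widehat R^2-R^2=O_{\mathbb P}(n^{-1/2})$. If $\E(Y^4)<\infty$, it
does so almost surely, because $\|y^2\|_n$ then has a finite limit. Finally
$\|\psi\|_n^2\to\E(\psi^2)$ almost surely, and we conclude by \eqref{Vpsi}. \qed

\subsection{Joint limit distribution of the individual $\widehat R^2$'s}

Let $R^2_{(k)}$, $\widehat R^2_{(k)}$ and $\psi_{(k)}$ be the quantities obtained
when $X$ is replaced by the single variable $X^{(k)}$. The next statement is
\cite[Proposition 6.2]{DGT}, with the covariance matrix written entry by entry.

\begin{Proposition}\label{joint}
If every pair $(Y,X^{(k)})$ satisfies Assumptions \ref{A1} and \ref{A2}, then
$$
\sqrt n\,\big(\widehat R^2_{(k)}-R^2_{(k)}\big)_{1\le k\le p}\cvl
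\mathcal N_p(0,\Gamma),\qquad
\Gamma_{j,k}=\frac{\E(\psi_{(j)}\psi_{(k)})}{\sigma^4}\,.
$$
\end{Proposition}

\noindent{\bf Proof of Proposition \ref{joint}.}
For each $k$, the proof of Proposition \ref{clt} gives
$\widehat R^2_{(k)}-R^2_{(k)}=\sigma^{-2}\,\En(\psi_{(k)})+o_{\mathbb P}(n^{-1/2})$.
Apply the central limit theorem to the vector $(\psi_{(1)},\ldots,\psi_{(p)})$. \qed

\begin{thebibliography}{99}

\bibitem{CT} Y. S. Chow and H. Teicher (1997). {\it Probability Theory:
Independence, Interchangeability, Martingales}, 3rd ed. Springer.

\bibitem{CD} C. Croux and C. Dehon (2003). Estimators of the multiple correlation
coefficient: local robustness and confidence intervals. {\it Statist. Papers}
{\bf 44}, 315--334.

\bibitem{DGT} J. Dedecker, O. Guedj and M. L. Taupin (2024). Asymptotic confidence
interval for $R^2$ in multiple linear regression. arXiv:2401.12598.

\bibitem{DS} K. Doksum and A. Samarov (1995). Nonparametric estimation of global
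functionals and a measure of the explanatory power of covariates in regression.
{\it Ann. Statist.} {\bf 23}, 1443--1473.

\bibitem{Fe} W. Feller (1971). {\it An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. Wiley.

\bibitem{F} R. A. Fisher (1928). The general sampling distribution of the multiple
correlation coefficient. {\it Proc. Roy. Soc. London A} {\bf 121}, 654--673.

\bibitem{H} F. Hayashi (2000). {\it Econometrics}. Princeton University Press.

\bibitem{L} Y. S. Lee (1971). Some results on the sampling distribution of the
multiple correlation coefficient. {\it J. Roy. Statist. Soc. B} {\bf 33}, 117--130.

\bibitem{Muir} R. J. Muirhead (1982). {\it Aspects of Multivariate Statistical
Theory}. Wiley.

\bibitem{Og} H. Ogasawara (2006). Asymptotic expansion and conditional robustness
for the sample multiple correlation coefficient under nonnormality. {\it Comm.
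Statist. Simulation Comput.} {\bf 35}, 177--199.

\bibitem{SB} J. H. Steiger and M. W. Browne (1984). The comparison of
interdependent correlations between optimal linear composites. {\it Psychometrika}
{\bf 49}, 11--24.

\bibitem{W} H. White (1980). A heteroskedasticity-consistent covariance matrix
estimator and a direct test for heteroskedasticity. {\it Econometrica} {\bf 48},
817--838.

\bibitem{WGSC} B. D. Williamson, P. B. Gilbert, N. R. Simon and M. Carone (2023).
A general framework for inference on algorithm-agnostic variable importance.
{\it J. Amer. Statist. Assoc.} {\bf 118}, 1645--1658. arXiv:2004.03683.

\end{thebibliography}
\end{document}
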